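# The Quadratic Littlestone Dimension and the Optimality of the Perceptron in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time online learner can solve a sequence of classification tasks that share an unknown linear representation. For every class of task-specific classifiers we define its quadratic Littlestone dimension. A single algorithm makes at most this many mistakes on each task, apart from a number of exceptional tasks that is linear in the squared norm of the representation. If random XOR formulas are hard to refute below the usual threshold, then for no class can a polynomial-time learner lower the per-task bound by even one. For classes of odd classifiers, such as homogeneous halfspaces, the optimal algorithm is a perceptron with a learned starting point and a learned kernel. Novikoff's bound is thus a computational barrier even for a class of four halfspaces. For other classes, indefinite kernels beat the perceptronic complexity by an unbounded factor.

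**Keywords:** Online Learning, Multitask Learning, Matrix Completion, Computational Lower Bounds

## 1. Introduction and Related Work

Pasteris (2023) views the rows of a binary matrix as learning tasks, and calls the total Novikoff bound of the rows, under the best kernel on the columns, the perceptronic complexity $\tau(U)$. His algorithm attains this quantity without knowing the kernel, up to a logarithmic factor and the additive term $\tau(U^\top)$. So the perceptron can be run on features that the learner never sees. Earlier bounds (Hazan et al., 2012; Herbster et al., 2016) and the extension to side information (Herbster et al., 2020) also rest on margins or norms.

When the features are known, the perceptron is often exponentially worse than the best learner, whose mistake bound is the Littlestone dimension (Littlestone, 1988). This raises a question. Which other learners can be run efficiently on unknown features, and is the role of the perceptron an accident of the analysis?

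We answer this when tasks arrive one after another and the features are an unknown linear function $Bx$ of the instance $x$. Each task applies its own classifier, from an arbitrary class $\mathcal H$, to these features. The learner may exceed $d$ mistakes on only $O(1+\|B\|_F^2)$ tasks. We prove the following.

- With unlimited computation, the least possible $d$ is the Littlestone dimension of $\mathcal H$.
- In polynomial time, the least possible $d$ is exactly a new quantity, the quadratic Littlestone dimension. The upper bound is unconditional. The lower bound assumes that random XOR formulas are hard to refute.
- If the classifiers are odd, the polynomial-time optimum is attained by a perceptron.

The main difficulty is to derive a tight lower bound for every class from one assumption. We first assemble XOR constraints into constraints for the Hadamard predicate, each of which hides a random point of $\mathbb F_2^r$. Every function of that point is affine in the hidden assignment. We then show that any two finite distributions with equal first and second moments can be approximated by functions with the same multiset of Fourier coefficients. This conceals everything about the features beyond their second moments.

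Shared representations have been studied by Balcan et al. (2015), Aliakbarpour et al. (2024) and Wang et al. (2025), among others. The general complexity measures in that work are statistical. Computational lower bounds are known for particular multitask and matrix problems (Awasthi et al., 2015; Bairaktari et al., 2023). We know of no earlier characterisation of efficient learning that covers all classes.

Turning a learner into a refuter is the method of Daniely et al. (2013). The duality between matching moments and separating polynomials is central to Allen et al. (2015) and Kothari et al. (2017). Matching moments also underlie statistical query bounds for Gaussian data (Diakonikolas et al., 2017; Damian et al., 2024). Our main theorem has the form of that of Raghavendra (2008), in which one relaxation is optimal for every problem in a family. Other reductions between XOR problems appear in Bresler and Harbuzova (2026). Our algorithm uses the log-determinant potential of Christiano (2014) and Liu et al. (2020).

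Section 2 fixes notation and Section 3 introduces the dimension. Section 4 states the problem and the main theorem. Section 5 compares with perceptronic complexity, Section 6 gives examples, and Section 7 gives the algorithm. Appendix A contains the proofs, in the order of the statements.

## 2. Definitions

Let $[l]:=\{1,\dots,l\}$ and $y_{<l}:=(y_1,\dots,y_{l-1})$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle:=\operatorname{Tr}(X^\top Y)$. The standard basis vectors are $e_j$. A *quadratic* is a polynomial of degree at most two.

A *head* is a pair $h=(h^{+1},h^{-1})$ of subsets of the unit ball of $\mathbb R^k$, namely the points that it labels $+1$ and $-1$. It is *odd* if $h^{-1}=-h^{+1}$. Given a set $\mathcal H$ of heads, a sequence $(z_l,y_l)_{l\in[D]}$ is *realisable* if some $h\in\mathcal H$ has $z_l\in h^{y_l}$ for all $l$. We call $\mathcal H$ a *class* if the realisable sequences of each length form a closed set. A class is odd if all its heads are. Constants in $O(\cdot)$ may depend on the class and on $d$.

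A *predicate* is a set $P\subseteq\{\pm1\}^K$. A *constraint* on $N$ variables is a list $(j_a,c_a)_{a\in[K]}$ of pairs in $[N]\times\{\pm1\}$. An assignment $b\in\{\pm1\}^N$ satisfies it if $(c_ab_{j_a})_a\in P$. A *random formula* consists of $m=m(N)$ independent uniform constraints. The predicate $K$-XOR is the set of vectors whose components have product one.

An *$\epsilon$-refuter* is a randomised polynomial-time algorithm with two properties:

- It accepts a random formula with probability $1-o(1)$.
- If some assignment violates at most $\epsilon m$ constraints of a formula, it accepts that formula with probability at most $1/2$.

By repetition, $1/2$ can be replaced by any constant less than one.

## 3. The Quadratic Littlestone Dimension

A *witness* of length $D$ is a finitely supported random realisable sequence $(z_l,y_l)_{l\in[D]}$ such that, for every $l\in[D]$ and every quadratic $g$,

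$$\mathbb E\big[\,y_l\,g(z_1,\dots,z_l)\ \big|\ y_{<l}\big]=0. \tag{1}$$

The *quadratic Littlestone dimension* $\operatorname{Qdim}(\mathcal H)$ is the greatest length of a witness. It may be zero or infinite.

If (1) is required for all functions $g$, then each label is a fair coin given everything before it. The greatest length is then the greatest depth of a shattered binary tree, which is the Littlestone dimension $\operatorname{Ldim}(\mathcal H)$. Hence $\operatorname{Ldim}\le\operatorname{Qdim}$.

The dimension has a dual description.

**Theorem 1** *Let $D:=d+1$. Then $\operatorname{Qdim}(\mathcal H)\le d$ if and only if there are quadratics $g_\sigma$, indexed by the sign strings $\sigma$ of length less than $D$, such that every realisable sequence of length $D$ satisfies*

$$\sum_{l\in[D]}y_l\,g_{y_{<l}}(z_1,\dots,z_l)\ge1. \tag{2}$$

For odd classes these quadratics take a familiar form. Given $w\in\mathbb R^k$ and a symmetric matrix $A$, define

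$$\Phi_{w,A}(\psi_1,\dots,\psi_T):=\sum_{l\in[T]}\Big(w+A\sum_{l'<l}\psi_{l'}\Big)\cdot\psi_l .$$

Consider the perceptron with initial vector $w$ and kernel $A$. If it errs on the examples $(z_l,y_l)$ and $\psi_l=y_lz_l$, then every term of this sum is non-positive.

**Theorem 2** *If $\mathcal H$ is odd, then $\operatorname{Qdim}(\mathcal H)\le d$ if and only if there are $w$ and a symmetric $A$ with $\Phi_{w,A}(\psi_1,\dots,\psi_{d+1})\ge1$ for all $h\in\mathcal H$ and all $\psi_1,\dots,\psi_{d+1}\in h^{+1}$.*

The matrix $A$ need not be positive semidefinite. It is a similarity function, in the spirit of Balcan and Blum (2006).

## 4. Learning with a Hidden Representation

There is an unknown matrix $B\in\mathbb R^{k\times n}$, and there are $m$ tasks with unknown heads $h_1,\dots,h_m\in\mathcal H$. The tasks are presented one after another, each for any number of trials, and the learner is told when a new task begins. On a trial $t$ of task $i$:

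1. An instance $x_t\in\mathbb R^n$ with $\|x_t\|\le1$ arrives.
2. The learner predicts a label in $\{\pm1\}$.
3. The true label $y_t$ arrives. It satisfies $Bx_t\in h_i^{y_t}$.

If the instances are basis vectors then this is matrix completion in row-by-row order, and we may take $\|B\|_F^2\le n$. General instances amount to side information on the columns.

Let $\mathcal M$ be the total number of mistakes, and let $\mathcal F_d$ be the number of tasks with more than $d$ mistakes. A learner *achieves $d$* if

$$\mathbb E[\mathcal F_d]\in O(1+\|B\|_F^2)$$

for all $n$, $m$ and $B$, and all sequences fixed in advance. The expectation is over the learner's own randomness. A learner is *efficient* if, on rational instances, it runs in time polynomial in the length of its input so far.

**Hypothesis A** *For every $\delta>0$, all sufficiently large $K$ and every $\epsilon>0$, there is no $\epsilon$-refuter for $K$-XOR with at most $N^{(1/2-\delta)K}$ constraints.*

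Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003); see also Daniely (2016). Known polynomial-time refuters need about $N^{K/2}$ constraints (Allen et al., 2015), and sum-of-squares algorithms provably do (Kothari et al., 2017). The easy instances of Błasiok et al. (2026) are specially constructed and do not concern random formulas.

Our main result follows. The algorithm QL is given in Section 7.

**Theorem 3** *Let $\mathcal H$ be any class and let $d\ge0$ be an integer.*

1. *Some learner, not necessarily efficient, achieves $d$ if and only if $d\ge\operatorname{Ldim}(\mathcal H)$.*
2. *If $d\ge\operatorname{Qdim}(\mathcal H)$ then the efficient deterministic algorithm* QL *achieves $d$. It uses $O(n^2)$ arithmetic operations per trial and has $\mathcal M\le dm+O(1+\|B\|_F^2)$. If $\mathcal H$ is odd, the same holds for its perceptron form.*
3. *Assume Hypothesis A. If $d<\operatorname{Qdim}(\mathcal H)$ then no efficient learner achieves $d$. Moreover, no efficient learner has $\mathbb E[\mathcal M]\le\rho m+O(1+\|B\|_F^2)$ with $0\le\rho<\operatorname{Qdim}(\mathcal H)/2$.*

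The lower bound uses side information. It concerns bounds that, like Novikoff's, depend on a norm and not on the dimension $n$.

Part 3 excludes a linear number of exceptional tasks. To get a polynomial gap we use a low-noise, higher-density version of the hypothesis of Barak et al. (2013). Here $c>0$ is a small constant.

**Hypothesis B** *No predicate that supports a pairwise independent distribution with uniform marginals has an $N^{-c}$-refuter with $\lceil N^{1+c}\rceil$ constraints.*

**Theorem 4** *Assume Hypothesis B. Suppose the heads of $\mathcal H$ lie in a finite set of rational points and $d<\operatorname{Qdim}(\mathcal H)$. Then no efficient learner has $\mathbb E[\mathcal F_d]\in O(1+\|B\|_F^{2+c'})$ with $0\le c'<2c$.*

## 5. Analysing the Improvement

Pasteris (2023) allows the trials of different tasks to be interleaved. Our lower bounds apply to that protocol directly. For odd classes we also have an upper bound there. Given $(w,A)$, define

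$$\nu(h):=\sup\big\{T-\Phi_{w,A}(\psi_1,\dots,\psi_T)\ :\ T\ge0,\ \psi_1,\dots,\psi_T\in h^{+1}\big\}.$$

**Theorem 5** *Let $\mathcal H$ be odd and fix $(w,A)$ such that $\nu$ is bounded on $\mathcal H$. There is an efficient deterministic learner that, under any interleaving of the tasks, has*

$$\mathcal M\le4\sum_{i\in[m]}\nu(h_i)+O(1+\|B\|_F^2),$$

*where the constant also depends on $(w,A)$.*

To compare this with perceptronic complexity, recall from Pasteris (2023, Theorem 1) that $\tau(U)$ is the minimum of $\sum_i\gamma_i^{-2}$ over unit vectors $p_i,q_j$ with $u_{i,j}\,p_i\cdot q_j\ge\gamma_i>0$. Give row $i$ the odd head with $h_i^{+1}=\{u_{i,j}e_j\}_j$, and take $w=0$ and $A_{j,j'}=2q_j\cdot q_{j'}$. Novikoff's argument gives $\Phi_{w,A}\ge\gamma_i^2T^2-T$, so $\nu(h_i)\le\gamma_i^{-2}$. Hence the best value of $\sum_i\nu(h_i)$ is at most $\tau(U)$.

It can be far smaller, even without side information.

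**Theorem 6** *For every prime power $s$ there is a sign matrix $U_0$ with the following property. Let $U\in\{\pm1\}^{m\times n}$ be obtained by repeating the rows of $U_0$ equally often and using each column at least once, in an unknown arrangement. Then $\tau(U)\ge sm/2$, but an efficient learner completes $U$, in any order, with at most $228m+C_sn$ mistakes, where $C_s$ depends only on $s$.*

For sufficiently tall matrices this improves on the bound of Pasteris (2023) by an arbitrarily large factor. Since $C_s$ depends on the class, it does not replace his bound for square matrices.

## 6. Examples

### 6.1. Halfspaces

For a unit vector $v$ and a margin $\gamma\in(0,1]$, let $h_v$ be the odd head with $h_v^{+1}=\{z:\|z\|\le1,\ v\cdot z\ge\gamma\}$.

**Theorem 7** *Every class of heads $h_v$ has $\operatorname{Qdim}\le1/\gamma^2$. Moreover:*

1. *If it contains the four heads with $v\in\{\pm e_1,\pm e_2\}$, then $\operatorname{Qdim}>1/\gamma^2-2$.*
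2. *If $k$ is a power of two, $\gamma=k^{-1/2}$, and it contains the heads with $v\in\{\pm e_1,\dots,\pm e_k\}$, then $\operatorname{Qdim}=k$.*

The class of four halfspaces has Littlestone dimension at most two. Nevertheless, under Hypothesis A, the Novikoff bound $1/\gamma^2$ is optimal for efficient learners up to an additive two. In the second example each task follows one of $k$ hidden experts or its negation. The logarithmic bounds of Halving and Winnow are lost, and the perceptron's bound of $k$ is exact.

### 6.2. A Single Head

**Theorem 8** *Let $\mathcal H=\{h\}$, where $h^{+1}$ and $h^{-1}$ are disjoint and closed. If some quadratic is positive on $h^{+1}$ and negative on $h^{-1}$, then $\operatorname{Qdim}(\mathcal H)=0$. Otherwise $\operatorname{Qdim}(\mathcal H)=\infty$.*

With one head the task boundaries are irrelevant, and we are learning the multi-index model $x\mapsto h(Bx)$. With unlimited computation, $O(1+\|B\|_F^2)$ mistakes always suffice. Under Hypothesis A, they suffice in polynomial time if and only if $h$ is a quadratic threshold function. This is a distribution-free counterpart of the condition that the generative exponent be at most two (Damian et al., 2024).

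## 7. Algorithm

QL (Quadratic Learner) has parameters $d$ and $\beta\ge1$. Theorem 3 holds whenever $\beta$ exceeds a constant that depends on $\mathcal H$ and $d$. The algorithm needs no other knowledge of the class, not even $k$.

Let $D:=d+1$ and $\eta:=1/(8\beta^2)$. The algorithm keeps a matrix $M$ and a list $\Lambda$ of fewer than $D$ mistakes from the current task. It encodes $\Lambda$ and the instance $x_t$ as two orthogonal vectors $p_t,q_t$, in one of two ways.

- **General form.** The space has two blocks of dimension $1+Dn$ for each sign string of length less than $D$. Let $\sigma$ be the string of labels in $\Lambda$. Let $\bar x$ be the concatenation of $1$, the instances in $\Lambda$ and $x_t$, padded with zeros. Then $p_t$ and $q_t$ are copies of $\bar x$ in the first and second blocks of $\sigma$ respectively.
- **Perceptron form.** In dimension $1+2n$, let $p_t:=(1,\sum_{t'\in\Lambda}y_{t'}x_{t'},0)$ and $q_t:=(0,0,x_t)$.

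**QL**

1. Set $M\leftarrow I$.
2. On each trial $t$:
   - (a) If a new task has begun, empty $\Lambda$.
   - (b) Receive $x_t$ and predict $\operatorname{sign}(p_t^\top M^{-1}q_t)$.
   - (c) If this is a mistake, append $t$ to $\Lambda$.
   - (d) If $|\Lambda|=D$, call UPDATE$(\Lambda)$ and empty $\Lambda$.

**UPDATE$(\Lambda)$**

1. Let $G:=\frac12\sum_{t\in\Lambda}y_t(p_tq_t^\top+q_tp_t^\top)$ and $H:=\frac12\sum_{t\in\Lambda}(p_tp_t^\top+q_tq_t^\top)$.
2. If $\langle M^{-1},H\rangle>2\beta$, take the *damping step* $M\leftarrow M+H/(2\beta)$.
3. Otherwise take the *gradient step* $M\leftarrow M-\eta G$.

In the perceptron form the prediction is the sign of $\hat w\cdot x_t+\sum_{t'\in\Lambda}y_{t'}x_{t'}^\top\hat Ax_t$, where $\hat w$ and $\hat A$ are blocks of $M^{-1}$. So each task is learned by a perceptron, whose starting point and kernel change only when it makes more than $d$ mistakes.

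The *interleaved variant*, used for Theorem 5, has the perceptron form and keeps one list per task. After each mistake it calls UPDATE$(\{t\})$. If that was a gradient step, it appends $t$ to the list of the current task. A list is emptied when its length reaches $D$.

Both analyses start from the following inequality.

**Theorem 9** *Let $V\succeq0$, and suppose that every update has $\langle V+I,H\rangle\le\beta$. Then, in either variant, $M$ stays positive definite and at all times*

$$\tfrac16\,(\text{number of damping steps})+\eta\sum_{\text{gradient steps}}\big(\langle V,G\rangle-\tfrac12\big)\le\operatorname{Tr}V .$$

## 8. Conclusion

Under Hypothesis A, the quadratic Littlestone dimension plays the same role for efficient learning on hidden linear features as the Littlestone dimension plays for unrestricted learning. For odd classes, the efficient optimum is attained by a perceptron. We leave three questions open.

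- What is the corresponding dimension when all instances are basis vectors? Our algorithm applies there, but our lower bound does not.
- What is the exact answer for interleaved tasks? Theorems 3 and 5 agree up to a constant factor on the examples of Theorem 7, but we have not shown this in general.
- What is the optimal $d$ when the number of exceptional tasks may be a higher power of $\|B\|_F$?

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Map each realisable sequence of length $D$ to the vector of all numbers $y_l\,\mathbf 1[y_{<l}=\sigma]\,\mu(z_1,\dots,z_l)$. Here $l\in[D]$, $\sigma\in\{\pm1\}^{l-1}$, and $\mu$ is a monomial of degree at most two. The image is compact, and so is its convex hull.

A witness of length $D$ exists exactly when this hull contains zero. By the separating hyperplane theorem, that fails exactly when some linear functional is at least one on the image, which is (2). Finally, a prefix of a witness is a witness, so there is no witness of length $D$ exactly when $\operatorname{Qdim}\le d$. ■

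### A.2. Proof of Theorem 2

Given $(w,A)$, the quadratics $g_\sigma:=(w+A\sum_{l'<l}\sigma_{l'}z_{l'})\cdot z_l$ satisfy (2), because $y_lz_l\in h^{+1}$.

Now suppose there is no such pair, and let $D:=d+1$. By separation, there is a finitely supported random tuple $(\psi_1,\dots,\psi_D)$, always contained in some $h^{+1}$, with

$$\mathbb E\sum_l\psi_l=0\qquad\text{and}\qquad\mathbb E\sum_{l\ne l'}\psi_l\psi_{l'}^\top=0 .$$

After a uniformly random permutation of the tuple, $\mathbb E\psi_l=0$ and $\mathbb E\psi_l\psi_{l'}^\top=0$ for all $l\ne l'$. Draw $y$ uniformly and independently, and put $z_l:=y_l\psi_l$. This sequence is realisable since $\mathcal H$ is odd. Its first and second moments given $y$ do not depend on $y$, so (1) holds and $\operatorname{Qdim}>d$. ■

### A.3. Proof of Theorem 3

**Part 1.** Let $D:=d+1$. If $d<\operatorname{Ldim}$, take $B=I$ and let each task be an independent random path in a shattered tree of depth $D$. Then $\mathbb E[\mathcal F_d]=2^{-D}m$, so no learner achieves $d$.

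Now let $d\ge\operatorname{Ldim}$. Call a sequence $\epsilon$-realisable if moving each point by at most $\epsilon$ makes it realisable. By compactness, there is an $\epsilon\in(0,1]$ such that no tree of depth $D$ has all its paths $\epsilon$-realisable. Fix a finite $\epsilon/2$-net of the ball of radius two. By backward induction on the finite game played on this net, some deterministic online rule is correct at least once on every $\epsilon$-realisable sequence of $D$ net points.

The learner keeps a measure on matrices $\hat B$, initially that of independent $\mathcal N(0,\varsigma^2)$ entries, and a list of its mistakes in the current task. Each $\hat B$ predicts by running the rule on the listed instances followed by the current one, with $\hat Bx$ rounded to the net. The learner follows the weighted majority of those $\hat B$ that erred on every listed mistake. When the list has length $D$, it halves the weights of the matrices that erred on all of it, and empties the list. These matrices hold at least a $2^{-D}$ fraction of the weight. So after $F$ halvings the total weight $W$ satisfies $\ln W\le-2^{-D-1}F$.

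Draw $\hat B$ from the initial Gaussian shifted to have mean $B$. A given halving affects it only if $\|(\hat B-B)x\|>\epsilon/2$ for one of $D$ instances. By Markov's inequality this has probability at most $4Dk\varsigma^2/\epsilon^2$, which is at most $2^{-D-2}$ for small $\varsigma$. A change of measure and Jensen's inequality give

$$\ln W\ge-\frac{\|B\|_F^2}{2\varsigma^2}-2^{-D-2}F .$$

Hence $\mathcal F_d\le F\le2^{D+1}\|B\|_F^2/\varsigma^2$.

**Part 2.** Write the quadratics of Theorem 1 as $g_\sigma=\bar z^\top A_\sigma\bar z$, where $\bar z=(1,z_1,\dots,z_l,0,\dots,0)\in\mathbb R^{1+Dk}$. Let $\bar B:=\operatorname{diag}(1,B,\dots,B)$. Let $\Theta$ be the linear map that acts as $A_\sigma\bar B$ on the first block of $\sigma$ and as $\bar B$ on the second. For the perceptron form, use Theorem 2 and let $\Theta(\lambda,v,x):=\lambda w+ABv+Bx$.

In both cases put $V:=\Theta^\top\Theta$, so that $\operatorname{Tr}V\in O(1+\|B\|_F^2)$. The number $p_t^\top Vq_t$ is $g_\sigma$ evaluated on the true features. By (2), every update has $\langle V,G\rangle\ge1$.

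Since $\|x_t\|\le1$ and $\|Bx_t\|\le1$, the vectors $p_t,q_t,\Theta p_t,\Theta q_t$ have norm $O(1)$. So $\langle V+I,H\rangle\le\beta$ for a large enough constant $\beta$. As $\eta/2\le1/6$, Theorem 9 bounds the number of updates by $16\beta^2\operatorname{Tr}V$.

Each task with more than $d$ mistakes causes an update. Each update accounts for $D$ mistakes, and each task has at most $d$ others. This gives both bounds. The updates have rank at most $2D$, so $M^{-1}$ can be maintained in $O(n^2)$ operations. For rational $\beta$, the entries of $M$ are sums of fixed polynomials in the inputs, so they have polynomial bit length.

**Part 3.** Suppose that an efficient learner contradicts one of the two claims.

- For the first claim, let $Y:=\mathcal F_d$, $D:=d+1$, $\rho:=0$ and $\theta:=2^{-D}$.
- For the second, let $Y:=\mathcal M$, choose an integer $D$ with $2\rho<D\le\operatorname{Qdim}$, and let $\theta:=D/2$.

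In both cases there is a witness of length $D$, we have $\rho<\theta$, and for some constant $C$,

$$\mathbb E[Y]\le\rho m+C(1+\|B\|_F^2). \tag{3}$$

We build a refuter in four steps.

**Lemma 10** *There are affine maps $T_\sigma:\mathbb R^{kD}\to\mathbb R^k$, and for each $y\in\{\pm1\}^D$ a finitely supported random vector $\zeta^y$ with mean zero and identity covariance, such that $(T_{y_{<l}}(\zeta),y_l)_{l\in[D]}$ is realisable for every $\zeta$ in the support of $\zeta^y$.*

**Proof** Taking $g=1$ in (1) shows that $y$ is uniform. Let $g$ be a quadratic in $z_1,\dots,z_l$. For each $l'\ge l$, (1) gives $\mathbb E[g\mid y_{<l'+1}]=\mathbb E[g\mid y_{<l'}]$. So the first and second moments of $(z_1,\dots,z_l)$ given $y$ depend only on $y_{<l}$.

Condition on $y$. Apply the Gram–Schmidt process to the constant $1$ followed by the $kD$ coordinates of $z_1,\dots,z_D$. Let $\zeta^y$ consist of the normalised residuals, with an independent fair sign in place of each residual that vanishes. Then $z_l$ is an affine function of $\zeta^y$. Its coefficients are determined by the moments above, so they depend only on $y_{<l}$. ■

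For $r\ge2$ let $L:=2^r$, $\Gamma:=\mathbb F_2^r\setminus\{0\}$ and $\chi_a(u):=(-1)^{a\cdot u}$.

**Lemma 11** *For every $\epsilon>0$ there are $r\ge2$ and vectors $(\gamma_a)_{a\in\Gamma}$ with the following property. For each $y$ there are a function $f_y:\mathbb F_2^r\to\operatorname{supp}\zeta^y$ and a permutation $\pi_y$ of $\Gamma$ such that*

$$\frac1L\sum_u\|f_y(u)-\tilde f_y(u)\|^2<\epsilon,\qquad\text{where }\ \tilde f_y(u):=\frac1{\sqrt L}\sum_{a\in\Gamma}\gamma_{\pi_y(a)}\chi_a(u).$$

**Proof** Fix $y$ and let the values $f(u)$ be independent copies of $\zeta^y$. Put $\hat f(a):=L^{-1/2}\sum_uf(u)\chi_a(u)$, and let $\lambda_r$ be the empirical distribution of $(\hat f(a))_{a\in\Gamma}$.

Near zero, the characteristic function of $\zeta^y$ is $\exp(-\|\xi\|^2/2+O(\|\xi\|^3))$. If $a\ne a'$, then $\chi_a-\chi_{a'}$ is $\pm2$ at half of the points and zero at the rest. So for fixed $\xi$, uniformly over $a\ne a'$, as $r\to\infty$,

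$$\mathbb E\,e^{\mathrm i\xi\cdot\hat f(a)}\to e^{-\|\xi\|^2/2},\qquad\mathbb E\,e^{\mathrm i\xi\cdot(\hat f(a)-\hat f(a'))}\to e^{-\|\xi\|^2}.$$

Hence the characteristic function of $\lambda_r$ at $\xi$ tends to $e^{-\|\xi\|^2/2}$ in mean square. By Parseval's identity and the law of large numbers, $\|\hat f(0)\|^2/L\to0$ and $\int\|z\|^2\,d\lambda_r\to kD$ in probability.

By a diagonal argument, we can fix one outcome $f$ for each $r$ so that these limits hold, simultaneously for all rational $\xi$. The measures $\lambda_r$ are then tight, and their only limit point is the standard Gaussian. Weak convergence with convergence of second moments implies convergence in the Wasserstein distance $W_2$ (Villani, 2009, Theorem 6.9).

Do this for every $y$, obtaining $f_y$, and set $\gamma_a:=\hat f_{y_0}(a)$ for one fixed $y_0$. The $W_2$ distance between the empirical distributions for $y$ and $y_0$ tends to zero. By Birkhoff's theorem it is attained by a permutation $\pi_y$. By Parseval's identity, the quantity in the lemma is

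$$\frac1L\|\hat f_y(0)\|^2+\frac1L\sum_{a\in\Gamma}\|\hat f_y(a)-\gamma_{\pi_y(a)}\|^2,$$

which tends to zero. ■

The *Hadamard predicate* is $P_r:=\{(\chi_a(u))_{a\in\Gamma}:u\in\mathbb F_2^r\}$.

**Lemma 12** *There are $r\ge2$, $\epsilon'>0$ and an algorithm that is an $\epsilon'$-refuter for $P_r$ whenever $m/N\to\infty$.*

**Proof** Choose $\epsilon>0$ and a rational $\theta'$ with $\rho+9C\epsilon<\theta'<\theta$. The maps $T_\sigma$ are fixed and Lipschitz. So by Lemma 11 and a small perturbation, there are rational vectors $\gamma_a$ and rational affine maps $\tilde T_\sigma(\zeta)=\mu_\sigma+S_\sigma\zeta$ such that, for every $y$,

$$\frac1L\sum_u\sum_{l\in[D]}\big\|T_{y_{<l}}(f_y(u))-\tilde T_{y_{<l}}(\tilde f_y(u))\big\|^2\le\epsilon. \tag{4}$$

All these objects are constants, independent of $N$ and $m$.

*The tasks.* Turn each constraint $(j_a,c_a)_{a\in\Gamma}$ into a task with $D$ trials. Draw $y\in\{\pm1\}^D$ and $u_0\in\mathbb F_2^r$ uniformly, afresh for each task, and let

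$$R:=\frac1{\sqrt L}\sum_{a\in\Gamma}c_a\chi_a(u_0)\,\gamma_{\pi_y(a)}e_{j_a}^\top,\qquad X_l:=\big[\,\mu_{y_{<l}}\ \ S_{y_{<l}}R\,\big]\in\mathbb R^{k\times(N+1)} .$$

For an assignment $b$ write $\bar b:=(1,b)$. Then $X_l\bar b=\tilde T_{y_{<l}}(Rb)$. Let $\kappa$ be an integer constant that always bounds both $\|X_l\|_F$ and $\sum_l(1+\|X_l\bar b\|)^2$.

Suppose the $l$-th trial of the task is trial $t$ overall. Its label is $y_l$ and its instance is

$$x_t:=\big(\operatorname{vec}(X_l)/(2\kappa),\ e_t/2\big)\in\mathbb R^{k(N+1)+Dm}.$$

The private coordinate $e_t$ will absorb errors, as in Freund and Schapire (1999). Run the learner on these tasks and accept if $Y\ge\theta'm$.

*Random formulas.* Given $y$, the pairs $(j_a,c_a\chi_a(u_0))$ are independent and uniform. Their joint law is unchanged by the permutation $\pi_y$, so $R$ is independent of $y$. The matrix $X_l$ is a function of $R$ and $y_{<l}$. So each label is a fair coin given everything that the learner has seen. The mistakes are therefore independent fair coins, $Y/m\to\theta$ in probability, and we accept with probability $1-o(1)$.

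*Nearly satisfiable formulas.* Let $\epsilon':=\epsilon/\kappa$, and suppose that $b$ violates at most $\epsilon'm$ constraints. For a satisfied constraint let $u$ be such that $c_ab_{j_a}=\chi_a(u)$ for all $a$. For a violated constraint let $u:=0$. In both cases define target features

$$z_l:=T_{y_{<l}}(f_y(u+u_0)).$$

By Lemma 10, the sequence $(z_l,y_l)_l$ is realisable. Define $B$ by

$$B\big(\operatorname{vec}(X)/(2\kappa),0\big):=X\bar b\ \text{ for all }X,\qquad B(0,e_t/2):=z_l-X_l\bar b .$$

Then $Bx_t=z_l$ exactly, so (3) applies.

For a satisfied constraint, $Rb=\tilde f_y(u+u_0)$ and $u+u_0$ is uniform. By (4), the sum $\sum_l\|z_l-X_l\bar b\|^2$ then has expectation at most $\epsilon$. For a violated constraint it is at most $\kappa$. Hence

$$1+\mathbb E\|B\|_F^2\le1+4\kappa^2k(N+1)+4\epsilon m+4\kappa\epsilon'm\le9\epsilon m$$

once $m/N$ exceeds a constant. Below that constant we always reject. So $\mathbb E[Y]\le(\rho+9C\epsilon)m$, and by Markov's inequality we accept with probability at most $(\rho+9C\epsilon)/\theta'<1$. ■

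**Lemma 13** *The conclusion of Lemma 12 contradicts Hypothesis A.*

**Proof** Let $E:=L-1$ and $\ell:=L/2$. For $a\in\Gamma$ let $\Gamma_a:=\{v\in\Gamma:a\cdot v=1\}$. These are distinct sets of size $\ell$. Take a large integer $\alpha$ and put

$$\omega:=2\alpha L,\qquad K:=2\omega\ell-3\alpha,\qquad m_0:=s^{\omega\ell-2\alpha},\qquad N:=s^{\omega\ell-3\alpha}.$$

We refute $K$-XOR on $s$ variables with $Em_0$ constraints. The ratio $(\omega\ell-2\alpha)/K=(L^2-2)/(2L^2-3)$ is less than $1/2$ and does not depend on $\alpha$. So for large $\alpha$ this contradicts Hypothesis A.

*Bundles.* Split the constraints into $E$ groups of size $m_0$, indexed by $a\in\Gamma$. Read the indices of a constraint in group $a$ as $\ell$ *blocks* in $[s]^\omega$, labelled by the elements of $\Gamma_a$, followed by a *tail* $j\in[s]^{\omega\ell-3\alpha}$. We identify the tails with $[N]$. Let $c$ be the product of the signs of the constraint.

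A *bundle* is a choice of one constraint from each group such that blocks with the same label are equal. Its tails and signs $(j_a,c_a)_{a\in\Gamma}$ form a constraint for $P_r$ on $N$ variables.

Fix an assignment to the $s$ variables, and let $b_j$ be its product over the tail $j$. In a bundle, let $\xi_v$ be its product over the block labelled $v$. If the assignment satisfies all constraints of the bundle, then

$$c_ab_{j_a}=\prod_{v\in\Gamma_a}\xi_v=\chi_a(u),\qquad\text{where }u:=\sum_{v:\,\xi_v=-1}v .$$

So $b$ satisfies the corresponding Hadamard constraint.

*Many disjoint bundles.* We use the sampling argument of Bollobás (1988). For nonempty $F\subseteq\Gamma$ let $V(F):=|\bigcup_{a\in F}\Gamma_a|$. In a random formula, the expected number of consistent choices of one constraint from each group in $F$ is

$$\mu_F=m_0^{|F|}\,s^{-\omega(\ell|F|-V(F))}=s^{\omega V(F)-2\alpha|F|}.$$

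If $|F|=1$ this equals $m_0$. Otherwise $V(F)\ge\ell+1$ and $2\alpha|F|\le\omega$, so $\mu_F\ge m_0$.

Let $\mu:=\mu_\Gamma$, the expected number of bundles. Given a bundle, the expected number of bundles that share with it exactly its constraints from the groups in $F$ is at most $\mu/\mu_F$. So the expected number of unordered pairs of distinct overlapping bundles is at most $2^{E-1}\mu^2/m_0$.

Keep each bundle independently with probability $m_0/(2^E\mu)$, and delete one bundle from each overlapping pair that is kept. This leaves disjoint bundles, whose expected number is at least

$$m_0/2^E-m_0/2^{E+1}=m_0/2^{E+1}.$$

Changing one constraint changes the size of the largest disjoint family by at most one. By McDiarmid's inequality, this size is at least $m_0/2^{E+2}$ with probability $1-o(1)$. A maximal disjoint family is at least $1/E$ times as large, and can be found greedily in polynomial time.

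*The refuter.* Find a maximal disjoint family by looking only at the blocks. Reject if it has fewer than $m:=\lceil m_0/(E2^{E+2})\rceil$ bundles. Otherwise run the algorithm of Lemma 12 on the first $m$ bundles. Note that $m/N\to\infty$.

In a random formula the tails and signs are independent of the blocks. So the selected bundles form an exactly random formula for $P_r$, and we accept with probability $1-o(1)$.

Suppose instead that some assignment violates at most an $\epsilon'/(E^22^{E+2})$ fraction of the XOR constraints. As the bundles are disjoint, $b$ violates at most $\epsilon'm$ Hadamard constraints, and we accept with probability at most $1/2$. ■

Lemmas 12 and 13 prove Part 3. ■

### A.4. Proof of Theorem 4

Let $D:=d+1$. The witnesses of length $D$ form a nonempty rational polytope, so we can take one with rational probabilities. Repeat the proof of Lemma 10 without normalising or replacing the residuals. The coordinates $\zeta^y_i$ are then rational, centred and uncorrelated. The rational map $T_{y_{<l}}$ reads only the first $kl$ of them, and the variances of these depend only on $y_{<l}$.

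Choose an integer $\lambda$ such that every value of $\lambda\zeta^y_i$ and every number $K_{y,i}:=\lambda^2\operatorname{Var}\zeta^y_i$ is an even integer, and $|\lambda\zeta^y_i|\le K_{y,i}$ always holds. Draw the vectors $\zeta^y$ independently. Then, independently for each $(y,i)$, draw a uniform block of $K_{y,i}$ signs with sum $\lambda\zeta^y_i$.

Every sign has mean zero. Signs in different blocks are uncorrelated, because the $\zeta^y_i$ are. Two signs in one block of size $K_{y,i}$ have correlation

$$\frac{\lambda^2\operatorname{Var}\zeta^y_i-K_{y,i}}{K_{y,i}(K_{y,i}-1)}=0 .$$

So the concatenation of all blocks is pairwise independent with uniform marginals. Let $P$ be its support. (If all blocks are empty, the witness is a shattered tree and the argument of Theorem 3, Part 1 applies.)

Turn each constraint for $P$ into a task as in Lemma 12, with $\tilde T_\sigma:=T_\sigma$. The only change is that row $i$ of $R$ is now $\lambda^{-1}\sum_ac_ae_{j_a}^\top$, summed over the positions $a$ of block $(y,i)$. In a random formula, the law of the first $kl$ rows of $R$ given $y$ depends only on $y_{<l}$. So each label is again a fair coin given the past, and $\mathcal F_d/m\to2^{-D}$ in probability.

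If $b$ satisfies a constraint, then $Rb\in\operatorname{supp}\zeta^y$, so the features $X_l\bar b$ are realisable with no correction. A violated constraint can be corrected at a cost of $O(1)$ in $\|B\|_F^2$. So if $b$ violates at most $N^{-c}m\le N+1$ constraints, then $\|B\|_F^2\in O(N)$. A learner as in the statement then has $\mathbb E[\mathcal F_d]\in O(N^{1+c'/2})$, which is $o(m)$. Accepting when $\mathcal F_d\ge2^{-D-1}m$ contradicts Hypothesis B. ■

### A.5. Proof of Theorem 5

Run the interleaved variant with an integer $D\ge\max\{1,4\sup\nu\}$. Take $V$ and $\beta$ as in the perceptron case of Theorem 3, Part 2.

The gradient steps of task $i$ are divided into lists of length $D$ and one final shorter list. Over a list of length $T$, the values $\langle V,G\rangle$ sum to $\Phi_{w,A}$ evaluated at the vectors $y_tBx_t$. This is at least $T-\nu(h_i)$, and so at least $3T/4$ when $T=D$. Hence, if there are $\mathcal M_g$ gradient steps in all,

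$$\sum_{\text{gradient steps}}\big(\langle V,G\rangle-\tfrac12\big)\ge\frac{\mathcal M_g}4-\sum_i\nu(h_i).$$

Every other mistake is a damping step, and $1/6\ge\eta/4$. Theorem 9 now gives $\mathcal M\le4\sum_i\nu(h_i)+32\beta^2\operatorname{Tr}V$. ■

### A.6. Proof of Theorem 6

We use a generalised quadrangle of order $(s,s)$, which exists for every prime power $s$ (Payne and Thas, 1984). It has the following properties.

- There are $k=(s+1)(s^2+1)$ points and $k$ lines, with $s+1$ points on each line and $s+1$ lines through each point.
- A point off a line is collinear with exactly one point of that line.
- The incidence matrix $Z$ has singular value $s+1$ on the constant vectors, and its other singular values are $\sqrt{2s}$ and $0$.

Let $J$ be the all-ones matrix and $U_0:=2Z-J$, with rows indexed by lines.

*Lower bound on $\tau$.* The matrix $\bar Z:=Z-\frac{s+1}kJ$ has the sign pattern $U_0$ and spectral norm $\sqrt{2s}$. Each of its rows has absolute sum at least $s$. So for unit vectors with margins $\gamma_i$ on $U_0$,

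$$s\sum_i\gamma_i\le\sum_{i,j}\bar Z_{i,j}\,p_i\cdot q_j\le k\sqrt{2s}.$$

Jensen's inequality gives $\sum_i\gamma_i^{-2}\ge sk/2$. The matrix $U$ contains $m/k$ copies of $U_0$ on disjoint sets of rows, so $\tau(U)\ge sm/2$.

*Upper bound on mistakes.* Give the rows of $U_0$ the heads of Section 5. Let $B$ send the basis vector of each column of $U$ to that of its point, so that $\|B\|_F^2=n$. Let $C$ be the collinearity matrix of the points, with ones on its diagonal, and put $A_0:=C+4I+J$.

Take $\psi_1,\dots,\psi_T\in h^{+1}$ and let $S$ be their sum. Suppose that $a$ of them are on the line of $h$ and $b$ are off it. Let $\pi$ be the greatest multiplicity of a point on the line. The second property gives $S^\top CS\ge a^2-2b\pi$. Hence

$$S^\top A_0S\ge a^2-2b\pi+4\pi^2+(a-b)^2\ge2a^2-2ab+\tfrac34b^2=\tfrac2{19}T^2+\tfrac1{19}\big(6a-\tfrac72b\big)^2 .$$

The diagonal entries of $A_0$ equal $6$. So for $A:=A_0/3$,

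$$\Phi_{0,A}=\tfrac16\big(S^\top A_0S-6T\big)\ge T^2/57-T\ge T-57 .$$

Thus $\nu\le57$, and Theorem 5 gives the result. ■

### A.7. Proof of Theorem 7

For $\psi_1,\dots,\psi_D\in h_v^{+1}$ we have

$$\Phi_{0,2I}=\Big\|\sum_l\psi_l\Big\|^2-\sum_l\|\psi_l\|^2\ge\gamma^2D^2-D .$$

This is positive for $D>1/\gamma^2$. Rescaling and applying Theorem 2 gives the upper bound.

For the lower bounds, by Theorem 2, it suffices to give a random tuple with $\mathbb E\sum_l\psi_l=0$ and $\mathbb E\sum_{l\ne l'}\psi_l\psi_{l'}^\top=0$.

For Part 1, let $D$ be the largest even integer not exceeding $1/\gamma^2$. We may assume $D\ge2$. Draw $v$ uniformly from $\{\pm e_1,\pm e_2\}$, and let $v'$ be whichever of $e_1,e_2$ is orthogonal to it. Put $\psi_l:=D^{-1/2}v+(-1)^l\sqrt{1-1/D}\,v'$, which lies in $h_v^{+1}$. Then

$$\sum_l\psi_l=\sqrt D\,v,\qquad\sum_{l\ne l'}\psi_l\psi_{l'}^\top=(D-1)(vv^\top-v'v'^\top),$$

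and both have mean zero.

For Part 2, let $H_1,\dots,H_k$ be the rows of a Hadamard matrix. Draw $j\in[k]$ and a sign $c$ uniformly, and put $\psi_l:=cH_{l,j}H_l/\sqrt k$. These vectors lie in $h_v^{+1}$ for $v=ce_j$, and have mean zero. For $l\ne l'$ we have $\mathbb E[H_{l,j}H_{l',j}]=0$, so $\mathbb E\psi_l\psi_{l'}^\top=0$. ■

### A.8. Proof of Theorem 8

By compactness, a separating quadratic can be rescaled to satisfy (2) with $D=1$, so that $\operatorname{Qdim}=0$. If there is none, Theorem 1 gives a witness of length one. Any number of independent copies of it form a realisable sequence, since there is only one head. Conditioning on the earlier copies verifies (1). ■

### A.9. Proof of Theorem 9

Define

$$\Psi:=\langle V,M\rangle+\operatorname{Tr}(M-I)-\ln\det M .$$

This is non-negative whenever $M\succ0$, and initially it equals $\operatorname{Tr}V$.

A damping step keeps $M$ positive definite. Since $\det(I+X)\ge1+\operatorname{Tr}X$ for $X\succeq0$, it at least doubles $\det M$. It increases $\langle V+I,M\rangle$ by at most $1/2$. So it decreases $\Psi$ by at least $\ln2-1/2>1/6$.

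For a gradient step let $X:=\eta M^{-1/2}GM^{-1/2}$. For any vectors $p,q$ we have $\|pq^\top+qp^\top\|_F\le\|p\|^2+\|q\|^2$. Hence

$$\|X\|_F\le\eta\langle M^{-1},H\rangle\le2\beta\eta\le\tfrac14,$$

and $M$ stays positive definite.

Every trial in the update was a mistake made with the current $M$, so $\operatorname{Tr}X=\eta\sum_ty_t\,p_t^\top M^{-1}q_t\le0$. Using $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, we get

$$-\ln\det(I-X)\le\|X\|_F^2\le4\beta^2\eta^2=\eta/2 .$$

Also $\operatorname{Tr}G=0$, because $p_t$ and $q_t$ are orthogonal. So $\Psi$ decreases by at least $\eta(\langle V,G\rangle-1/2)$. Summing over all steps completes the proof. ■
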